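# The Storage Capacity of Quantum Memories with Fixed Wiring Is $\frac12-\Theta(p\log^2(1/p))$ at Low Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nayak, Chitambar, and Varshney rate a quantum memory by the number of logical qubits it holds per physical qubit, gate, and measurement. In their low-noise example, the bounds on this storage capacity are about $4\times10^{-4}$ and $1$. We determine the low-noise capacity for memories whose components are permanently attached to at most two qubits. The components are switched by a noiseless classical controller, whose measurement record the final decoder may read. Under local stochastic Pauli noise of strength $p$ on waiting qubits and $q\le p$ on operations, the capacity is $\frac12-\Theta(p\log^2(1/p))$ as $p\to0$. The construction applies one layer of operations per cycle, but its decoder is not efficient. The converse holds even for noiseless refresh circuits of any depth. At every noise level, for independent noise with an entanglement-breaking part, we also show that the storage capacity is at most half the quantum capacity.

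## I. Introduction

A quantum memory needs hardware to hold a state and further hardware to keep correcting it. Both kinds are noisy, and both contribute to its cost. For classical information, von Neumann [1] began the study of reliable systems made of faulty parts. Taylor [2] and Kuznetsov [3] showed that a constant number of such parts per stored bit suffices, and Varshney [4] gave limits on that constant.

Nayak, Chitambar, and Varshney [5] carried this question to quantum information. They defined a storage capacity $\mathfrak Q$ that counts qubits, gates, and measurements, and used quantum expander codes to prove that it is positive. Their rate is below $1/(3+2d_A)$, where $d_A$ is the left degree of the expander, however small the noise is. Their upper bounds tend to $1$ as the noise vanishes.

Work on fault tolerance does not close this gap. The number of *qubits* per logical qubit can be brought close to one [6, 7], but those circuits attach many gates to each qubit. Concatenated Hamming codes give a constant rate [8], which can exceed $1/20$ even on a line [9]. Quantum Tanner codes give a total cost that is optimal up to a constant factor [10]. Known converses bound the number of qubits in terms of quantum capacity [11], parallelism [12], or geometry [13]. To our knowledge, the optimal number of components per logical qubit has not been determined.

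Here we determine it at low noise, for a fixed circuit of one- and two-qubit components run by a noiseless classical controller with memory. For wait noise $p$ and operation noise $q\le p$, Theorems 1 and 3 give
$$\tfrac12-c_1\,p\log^2(1/p)\;\le\;\mathfrak Q(p,q)\;\le\;\tfrac12-c_2\,p\log^2(1/p)$$
for all sufficiently small $p$, with absolute constants $c_1,c_2>0$. Theorem 2 gives $\mathfrak Q(\mathcal N)\le\mathcal Q(\mathcal N)/2$ at every noise level, for channels with an entanglement-breaking part. The construction in [5] uses a more restricted controller than ours. Proposition 1 shows that the limit is $\frac12$ under that restriction too, if SWAP counts as one gate.

The reason for these bounds is connectivity. Small isolated groups of qubits lose their information, so a memory needs about one two-qubit gate per qubit. A circuit with barely more gates than that is almost a tree. An error inside such a circuit then takes about $\log(1/p)$ cycles to locate, and the code must absorb all the errors that arrive meanwhile.

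Several ingredients come from earlier work. Our inner codes have the form of entanglement-assisted and coherent parity check codes [14–16]. We repeat measurements as Shor does [17], in a recursion related to those of [8, 9]. The decoding analysis combines the minimum-weight argument of [6, 18] with multiscale counting in the spirit of [19, 20]. The converse builds on the separability argument of [11] and on the use of small boundaries in [13].

Sections II and III give the definitions and the model, and Section IV collects the codes we use. Section V proves achievability and Section VI proves the converses. Section VII compares the bounds with those of [5], and Section VIII discusses limitations.

## II. Reliable Memories

We follow the definitions of [5]. Logarithms are in base two.

**Definition 1.** The *complexity* $\chi$ of a memory is the number of its qubits plus the number of gates, measurements, and resets in its refresh circuit.

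**Definition 2.** A rate $R$ is *achievable* if the following exist for every $\epsilon>0$ and $T>0$: a memory for $k\ge1$ logical qubits with $k/\chi\ge R$, a time $t\ge T$, and an ideal encoder and decoder that recover every $k$-qubit state after $t$ cycles with fidelity at least $1-\epsilon$. The *storage capacity* $\mathfrak Q$ is the supremum of the achievable rates.

Such a memory has entanglement fidelity at least $1-3\epsilon/2$ [21]. The quantum capacity of a channel is $\mathcal Q(\mathcal N)=\sup_N I^c(\mathcal N^{\otimes N})/N$, where $I^c$ is the channel coherent information.

## III. System Model

### A. Quantum Memory System Model

A *cycle* is a wait followed by a refresh. The refresh circuit is a fixed ordered list of components. Each component is attached to the same one or two qubits in every cycle and acts at most once per cycle. Any two qubits may be joined, but moving a state between them requires gates. As in [5], a classically controlled component is counted whether or not it fires.

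A noiseless classical controller keeps a clock and the record of measurement outcomes, and it switches each component on or off. The final decoder may read the record, as in [9].

Our upper bounds allow more. There the controller may choose an arbitrary quantum instrument for each component, and one-qubit operations are free.

### B. Noise Model

*a. Local stochastic noise.* There is a *wait location* for each qubit in each cycle, and an *operation location* for each use of a component. A fault applies a Pauli operator to the qubits of its location and may flip a measurement outcome. A flipped $Z$-basis outcome belongs to the $X$ part of the fault, and conversely.

Let $F$ be the set of locations whose fault has a nontrivial $X$ part. We require
$$\Pr[S\cup S'\subseteq F]\le p^{|S|}q^{|S'|}$$
for all sets $S$ of wait locations and $S'$ of operation locations. The same is required of the $Z$ parts. We write $\mathfrak Q(p,q)$ for the capacity when the memory must work for all such distributions.

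*b. Independent noise.* We write $\mathfrak Q(\mathcal N)$ for the capacity when each qubit passes through $\mathcal N$ in each wait and the refresh is noiseless. Dephasing with flip probability $p$, denoted $\mathcal Z_p$, is local stochastic with parameters $(p,0)$. So is depolarizing noise with error probability $3p/2$.

## IV. Background on Quantum Error Correction

A *CSS circuit* is built from CNOT gates and from preparations and measurements in the $X$ and $Z$ bases. In such a circuit, $X$ and $Z$ errors propagate separately and linearly. The *dual* circuit reverses every CNOT and exchanges the two bases.

We use two known code families. First, for every $d_0$ the surface code encodes one qubit with distance $d_0$ and has checks of weight at most four [22].

Second, for every $b\ge4$ there are parity-check matrices with arbitrarily many columns $n_A$, column weight $3$, row weight $b$, and distance $\Omega_b(n_A)$ [23]. Deleting dependent rows leaves $n_B\le3n_A/b$ rows. The hypergraph product of such a matrix with itself is a CSS code with parameters
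$$[[\,n_A^2+n_B^2,\ (n_A-n_B)^2,\ \Omega_b(n_A)\,]]$$
and $2n_An_B$ checks of weight at most $b+3$ [24]. Each qubit is in at most $2b$ checks.

Taking $b=\lceil1/p\rceil$ gives our *outer code*. It has length $N$, rate $1-O(p)$, distance $d=\Omega_p(\sqrt N)$, and total check weight $O(N)$. All its row and column weights are at most $\Delta=O(1/p)$.

## V. Lower Bounds (Achievability)

Let $p$ be small, and put $\Lambda=\lceil\log(1/p)\rceil$ and $J=\lceil\log\Lambda\rceil$. We will choose an even integer $K\le1/p$ of order $1/(p\Lambda)$.

Almost all qubits will lie in trees of $K$ qubits, with one gate per edge. Each tree will be served by $O(\Lambda)$ *protected qubits* on average, each of which is encoded in a surface code of constant size.

### A. The Ideal Circuit

We first treat each protected qubit as a single qubit. Time is divided into *steps*. A step is one layer of CNOTs and of measure-and-reset operations on protected qubits.

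A *tree* consists of a balanced binary tree with $K/2$ nodes, called the backbone, and one pendant qubit attached to each node. A path to the root has at most $\Lambda$ nodes. Only the root is joined to qubits outside the tree. A *register* is a set of $\Lambda$ protected qubits, and a *batch* is a list $a=(a_1,\dots,a_\Lambda)$ of binary vectors.

The first lemma reads $\Lambda$ parities in $O(\Lambda)$ steps, although the tree has no spare qubits. It is a pipelined use of borrowed qubits [25].

**Lemma 1.** For every batch in $\mathbb F_2^K$ there is a routine that adds the parity $a_i$ of the tree to qubit $y_i$ of a register, for all $i$, and restores the tree. It takes a fixed number $O(\Lambda)$ of steps and uses CNOTs along tree edges and from the root to $y$. An $X$ error on one tree qubit during the routine leaves, on the tree, an error supported on one path to the root and its pendants.

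*Proof.* Let $z$ and $x$ be the contents of the backbone and the pendants. A *tick* first adds a chosen set of pendants to their nodes. It then adds every non-root node to its parent, in three fixed layers given by an edge coloring.

Let $h_v(j)$ be the value of the root after $j$ ticks when only node $v$ starts at $1$ and no pendants are added. Each edge acts once per tick, so the highest nonzero node is added to its parent before it can change again. Hence there is a least $j_v\in[1,\Lambda]$ with $h_v(j_v)=1$.

Let $\sigma_v(\tau)$ indicate whether pendant $v$ is added in tick $\tau$. After tick $\Lambda+i$ the root holds
$$\zeta_i\cdot z+\sum_v x_v\sum_{\tau\le\Lambda+i}\sigma_v(\tau)\,h_v(\Lambda+i+1-\tau),$$
where $\zeta_i$ does not depend on $\sigma$. Choosing $\sigma_v(\Lambda+i+1-j_v)$ for $i=1,\dots,\Lambda$ in turn gives $x_v$ any prescribed coefficients.

A *pass* runs $2\Lambda$ ticks, adds the root to $y_i$ in a separate step after tick $\Lambda+i$, and then undoes the ticks. It adds $\zeta_i\cdot z+\alpha_i\cdot x$ to $y_i$, for vectors $\alpha_i$ of our choice. Make one pass, swap each node with its pendant, make a second pass with vectors $\beta_i$, and swap back. The total added is $(\zeta_i+\beta_i)\cdot z+(\zeta_i+\alpha_i)\cdot x$, which is an arbitrary parity.

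All CNOTs in a pass point toward the root, a complete pass is the identity on the tree, and the swaps stay within node–pendant pairs. This gives the claim about errors. ∎

**Blocks.** A level-$0$ block has one tree as its child. For $1\le\ell\le J$, a level-$\ell$ block has four level-$(\ell-1)$ blocks as children. The *inputs* of a level-$\ell$ block are the $K_\ell=4^\ell K$ logical qubits of its children, or the tree qubits if $\ell=0$.

The block also has $2r_\ell$ protected *reference* qubits, where $r_\ell=25\cdot2^\ell\Lambda$. Given $H_\ell,G_\ell\in\mathbb F_2^{r_\ell\times K_\ell}$, its checks and logical operators on the inputs and references are
$$
\begin{aligned}
Z\text{-checks: }&(H_\ell\mid I\mid H_\ell G_\ell^T), &\qquad \bar Z(a)&=(a\mid0\mid aG_\ell^T),\\
X\text{-checks: }&(G_\ell\mid0\mid I), & \bar X(b)&=(b\mid bH_\ell^T\mid0).
\end{aligned}
$$
For any two matrices, this is a CSS code with $K_\ell$ logical qubits.

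The block has four *scratch* registers: $s$ and $v$ in state $|0\rangle$, and $s'$ and $v'$ in state $|+\rangle$. Its $O(2^\ell\Lambda)$ protected qubits lie on a line. Reversing the line by odd–even swaps brings every pair together, and a second reversal restores it. Any set of CNOTs from one group of these qubits to a disjoint group therefore takes $O(2^\ell\Lambda)$ steps.

The registers $v$ and $v'$ are also linked, qubit by qubit, to the parent's scratch registers of the same basis. At level $0$, the root of the tree is linked to all scratch qubits.

**Calls.** A *$Z$-call* with batch $a$ coherently adds the value of $\bar Z(a_i)$ to qubit $u_i$ of a caller's register $u$.

Calls are built from queries. To *query* $\Lambda$ checks or logical operators of type $Z$ into a scratch register $y$, the block calls its children in turn. Each child receives its share of the input parts as the batch and $y$ as the caller's register. At level $0$, Lemma 1 is used instead. The block then adds the reference parts along its line. Queries of type $X$ are dual.

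A $Z$-call at level $\ell$ consists of four stages.

1. Query $\bar Z(a)$ into $v$.
2. Perform the following *round* $6\cdot2^\ell+1$ times.
   - (a) Query all $Z$-checks into $s$ and all $X$-checks into $s'$, $\Lambda$ at a time. Measure and reset the register after each query.
   - (b) Query $\bar Z(a)$ into $s$, add $v$ to $s$, and measure and reset $s$.
3. Add $v$ to $u$.
4. Query $\bar Z(a)$ into $v$ again. Measure and reset $v$ and $v'$.

An $X$-call is obtained by exchanging the roles of $X$ and $Z$.

Every block makes calls back to back. When it is not needed, it uses the zero batch and omits the CNOTs of stage 3. For $\ell\ge1$, each operation of a block is padded to a whole number of calls of its children.

A call contains $O(4^\ell)$ queries. For $\ell\ge1$, each query lasts $O(2^\ell)$ child calls. The duration $T_\ell$ of a call, in steps, thus satisfies
$$T_0=\Theta(\Lambda),\qquad T_\ell/T_0\le2^{O(\ell^2)}.\tag{1}$$

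**The outer code.** Take $N$ blocks of level $J$, called *top blocks*. For each $i\le K_J$, their $i$th logical qubits carry one copy of the outer code.

Each outer check has a register linked to the blocks in its support. To measure the check in $\Lambda$ copies at once, call these blocks in turn with a batch of unit vectors, and then measure and reset the register. A coloring with $O(\Delta^2)$ colors ensures that overlapping checks never run at the same time.

One *sweep* through all checks and all copies takes $p^{-O(1)}$ steps. The memory repeats sweeps forever. Without faults, every outcome is $0$ and the encoded state is unchanged.

**Choice of the matrices.** The construction is symmetric, so from now on we analyze $X$ errors only. A *tree error* is an $X$ on one tree qubit between two steps.

Let $\mathcal E$ consist of the following errors on the trees of one top block:

- all errors supported on one path to a root and its pendants, including zero;
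- all errors that one tree error can leave at the end of a dual routine used by the circuit.

Each tree error leaves an element of $\mathcal E$ when its routine ends. Later complete routines do not change this element.

**Lemma 2.** The matrices can be chosen so that, for every $\ell\le J$, we have $H_\ell e\ne0$ whenever $e$ is a nonzero error on a level-$\ell$ block and a sum of at most $6\cdot2^\ell$ elements of $\mathcal E$. The dual statement for $G_\ell$ holds at the same time.

*Proof.* Choose all matrices independently and uniformly. The batches of dual routines are restrictions of rows of the $G_\ell$, of unit vectors, or of zero. Hence $\mathcal E$ does not depend on any $H_\ell$.

A top block has fewer than $4\Lambda^2$ trees. Each tree contributes at most $2^{3\Lambda}$ errors of the first kind. It sees $O(K\Lambda)$ dual batches, each with $O(K\Lambda)$ positions for a tree error. So $|\mathcal E|\le2^{4\Lambda}$ for small $p$.

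The statement for $H_\ell$ therefore fails with probability at most $2^{24\cdot2^\ell\Lambda-r_\ell}=2^{-2^\ell\Lambda}$. The sum over $\ell$ and over both types is less than one. ∎

### B. Faults and Detectors

At readout, the ideal decoder finishes the current sweep and runs two more without noise.

A *detector* is a parity of measurement outcomes. The detectors of a level-$\ell$ block have level $\ell$. They are the outcomes in stages 2(b) and 4, and the sums of consecutive outcomes of the same check, with the first outcome compared to $0$. The corresponding sums for outer checks have level $J+1$. The surface codes supply further *patch detectors*, to which we assign level $0$.

A *configuration* assigns $X$-type faults to locations in the first $t$ cycles. Configurations form a vector space over $\mathbb F_2$. We call a configuration

- *$\ell$-silent* if it flips no detector of level at most $\ell$;
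- *silent* if it flips no detector at all;
- *null* if it is silent and its final error acts trivially on all encoded states.

Two sets of faults are *equivalent* if their sum is null.

**Lemma 3.** For every constant $A$, the ideal circuit has an implementation with one layer of operations per cycle and $O_A(1)$ cycles per step. Each tree edge costs one gate. Each protected qubit, and each link to one, costs $O_A(1)$ qubits and components. The locations are divided into *light* ones, which lie in the trees, and *heavy* ones, with the following properties.

1. A light fault is equivalent to at most six tree errors.
2. A heavy fault flips patch detectors only in its own step and the next, on the protected qubits it touches and their partners in those steps. On the ideal circuit it acts as $X$ errors or outcome flips at the operation in which it occurs.
3. Any $h\le A$ heavy faults that together flip no patch detector are equivalent to at most $2h$ tree errors.

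The proof is in Appendix A.

Give light locations weight $1$ and heavy locations an integer weight $W\ge1$. The weight of a configuration is the total weight of its support. The constants chosen below will satisfy
$$2^J\le AW.\tag{2}$$

**Lemma 4.** For $\ell\le J$, every $\ell$-silent configuration of weight at most $2^\ell$ is null. Every silent configuration of weight less than $d/\Delta$ is null.

*Proof.* In the first case there are at most $A$ heavy faults, by (2). Light faults flip no patch detectors, so the heavy ones together flip none either. By Lemma 3, the configuration is equivalent to at most $6\cdot2^\ell$ tree errors.

Tree errors propagate out of a tree only into registers of the $Z$ basis, and never into references. We may therefore consider the errors in one level-$\ell$ block. Its detectors are unflipped, so all its $Z$-check outcomes are $0$.

Every call of this block contains a round with no tree error. In that round the accumulated error $e$ on the trees is constant, and a query with input part $a_i$ is wrong by exactly $a_i\cdot e$. Stage 2(a) gives $H_\ell e=0$, so $e=0$ by Lemma 2.

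In a $Z$-call, the outcome of stage 2(b) in that round then equals the error on $v$. This outcome is a detector, so $v$ is correct and stage 3 passes no error to the caller. An $X$-call passes no $X$ error to the caller in any case. Thus no higher detector is flipped. The same argument in the last sweep shows that the final tree error is zero.

For the second claim, note that $X$ errors leave a top block only into registers of outer $Z$-checks, which are reset without acting back. An error on the register of an outer $X$-check reaches only the blocks of that check. Each fault therefore leaves a final error on at most $\Delta$ top blocks.

If the configuration is silent, the last sweep shows that the final error commutes with all patch, block, and outer checks. In each copy of the outer code it has weight less than $d$, so it is a stabilizer. ∎

### C. Counting Fault Patterns

A *site* is either an outer register or the hardware of one block without its descendant blocks. A level-$0$ site includes its tree, and the links from a block to its callers belong to that block. A *cell* is a site during one of the consecutive intervals of $T_0$ steps.

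Let $\mathcal G_\ell$ be the graph that joins two cells if some detector of level at most $\ell$ can be flipped from both. These graphs increase with $\ell$.

**Lemma 5.** The maximum degree of $\mathcal G_\ell$ is at most $2^{O(\ell^2+1)}$ for $\ell\le J$, and at most $2^{O(\Lambda)}$ for $\ell=J+1$. The constants do not depend on $A$, $W$, or $K$.

*Proof.* An error on a caller's register flips no detector of the called block or its descendants. In a $Z$-call it does not enter the block. In an $X$-call it enters at stage 3 and, by induction on the level, leaves a logical operator in stage 4.

Now consider a fault inside a block. By the end of the next call, all scratch registers have been reset, and only a fixed error on tree and reference qubits remains. Such an error changes consecutive outcomes of a check equally. It also changes all queries of $\bar Z(a)$ within a call equally. After one further call it flips no more detectors.

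A detector of a level-$\ell$ block can therefore be flipped only from the $O(4^\ell)$ sites inside that block, within $O(T_\ell)$ steps. Patch detectors add $O(1)$ neighbors, since a site interacts with $O(1)$ others during one cell. The first bound follows from (1).

An outer detector can be flipped only within $O(1)$ sweeps. The fault must lie in a top block or register at distance at most three from its check in the outer Tanner graph. This gives $p^{-O(1)}$ neighbors. ∎

The *shape* of a configuration lists its numbers of light and heavy faults in each cell. Call a shape *admissible* if its occupied cells are connected in $\mathcal G_{J+1}$ and, for every $\ell\le J$, each of their components in $\mathcal G_\ell$ has weight greater than $2^\ell$.

**Lemma 6.** There is an absolute constant $C\ge1$ such that at most $C^w$ admissible shapes of weight $w$ occupy a given cell.

*Proof.* Build a spanning tree on the occupied cells greedily, using first edges of $\mathcal G_0$, then edges of $\mathcal G_1$, and so on. It has at most $w$ edges of level $0$. It has at most $w2^{-\ell}$ edges of level $\ell+1$, since there are at most that many components in $\mathcal G_\ell$.

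Root the tree at the given cell. Its structure and the numbers of faults in its cells can be described with $O(w)$ bits. For each edge we also give its level and the index of the neighbor it leads to. By Lemma 5 and $2^J\ge\Lambda$, the total number of bits is
$$O(w)+\sum_{\ell<J}w2^{-\ell}\,O\big((\ell+1)^2\big)+w2^{-J}O(\Lambda)=O(w).\qquad∎$$

**Theorem 1.** There are absolute constants $c_1,p_0>0$ such that, for $0<p\le p_0$ and $0\le q\le p$,
$$\mathfrak Q(p,q)\ge\tfrac12-c_1\,p\log^2(1/p).$$
The memories apply one layer of operations per cycle, on a schedule that depends only on the clock. With $n$ qubits, they fail after $t$ cycles with probability at most $4nt\,2^{-\Omega_p(\sqrt n)}$.

*Proof.* *Constants.* Put
$$\mu=(4C)^{-2},\qquad W=\left\lfloor\frac{\Lambda}{4\log(1/\mu)}\right\rfloor,\qquad A=\lceil9\log(1/\mu)\rceil.$$
Since $2^J<2\Lambda$, condition (2) holds for small $p$. The constant $A$ is absolute.

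A cell has $O(K\Lambda)$ light locations. We can thus choose $K=\Theta(1/(p\Lambda))$ so that their number times $p$ is at most $\mu$. A cell has $O(\Lambda^3)$ heavy locations, and $O(\Lambda^3)\,p\le2^{-\Lambda/4}\le\mu^W$ for small $p$.

Prescribe numbers of light and heavy faults in each cell, of total weight $w'$. By the local stochastic condition, at least these numbers occur with probability at most $\mu^{w'}$.

*Decoding.* Let $f$ be the actual configuration. The decoder finds a configuration $\hat f$ of least weight with the observed detector values, and undoes its final error. It succeeds if $f+\hat f$ is null.

Suppose it fails. Among the restrictions of $f+\hat f$ to subsets of its support, choose a minimal one, $c$, that is silent but not null. Let $w$ be its weight. Lemma 4 gives $w\ge d/\Delta$.

No nonzero restriction of $c$ is null, since removing it would contradict minimality. Each component of $c$ in $\mathcal G_\ell$ is $\ell$-silent, because the cells that can flip a given detector of level at most $\ell$ form a clique. For $\ell\le J$, Lemma 4 shows that each such component has weight greater than $2^\ell$. For $\ell=J+1$, minimality shows that there is only one component. So the shape of $c$ is admissible.

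The configuration $\hat f+c$ has the observed detector values. It agrees with $f$ on the support of $c$, and with $\hat f$ elsewhere. By the choice of $\hat f$, the weight of $f$ on that support is at least the weight of $\hat f$ there. It is therefore at least $w/2$.

For a given shape, there are at most $2^w$ ways to specify how many of its faults of each kind in each cell belong to $f$. There are at most $nt$ cells. The failure probability is thus at most
$$nt\sum_{w\ge d/\Delta}C^w\,2^w\mu^{w/2}\le2nt\,2^{-d/\Delta}.$$
The same bound holds for $Z$ errors, and $d/\Delta=\Omega_p(\sqrt n)$. When both decodings succeed, the state is recovered exactly.

*Complexity.* A tree has $K$ qubits and $K-1$ gates. The blocks add $\sum_\ell O(2^\ell\Lambda)/4^\ell=O(\Lambda)$ to the complexity per tree. The outer code adds $O(\Lambda)$ per top block on average, since its total check weight is $O(N)$. There are $K(1-O(p))$ logical qubits per tree. Hence
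$$\chi/k\le2+O(\Lambda/K)+O(p)=2+O(p\Lambda^2).\qquad∎$$

### D. Memories without a Classical Record

Call a memory *memoryless* if it meets three conditions. All its components other than Pauli corrections fire in every cycle. The corrections depend only on the outcomes of that cycle. The final decoder sees only the qubits. The memories of [5] are of this kind. A storage loop, as in cyclic optical memories [26], gives them the same leading term.

**Proposition 1.** Consider the noise model of [5], with SWAP gates that count as one component and suffer local stochastic faults with parameter $q$. For $p>0$, the capacity of memoryless memories tends to $\frac12$ as $p,q\to0$.

*Proof.* We use the following result of [7], in the form applied in [5, Theorem 1]. For every $\eta>0$ there are quantum expander codes of length $n\to\infty$ and rate at least $1-\eta$, with a memoryless refresh of complexity at most $C_\eta n$. Below positive noise thresholds depending on $\eta$, they fail within any fixed time with probability tending to zero.

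Place $B$ code blocks in a ring. In each cycle, rotate the ring by one position using $(B-1)n$ SWAPs, and refresh the block in the first position. Between two refreshes, a block suffers local stochastic noise with parameter at most $B(p+2q)$. This is below threshold when $p$ and $q$ are small.

The rate is at least $B(1-\eta)/(2B+C_\eta)$. Let $B\to\infty$ and then $\eta\to0$. Theorem 2 below, applied to $\mathcal Z_p$, gives the matching upper bound. ∎

## VI. Upper Bounds (Converse)

### A. A Bound at Every Noise Level

We say that $\mathcal N$ has an *entanglement-breaking part* if $\mathcal N=(1-a)\mathcal N'+a\mathcal B$, where $a>0$, $\mathcal N'$ is a channel, and $\mathcal B$ is a measure-and-prepare channel. Every non-unitary Pauli channel has this form.

Both converses simulate the memory by two parties who communicate classically and share the controller's record. Alice holds the reference system and runs the encoder. Bob runs the decoder. If qubits change hands only through measure-and-prepare channels, the output is separable from the reference. The entanglement fidelity is then at most $2^{-k}$.

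In this section, a *gate* is any two-qubit component. Consider a memory with $n$ qubits, and fix a large integer $M$. The gates divide the qubits into connected groups. Call a group *small* if it has at most $M$ qubits, and *large* otherwise.

Let the large groups contain $N$ qubits and $m$ gates. A connected group of $j$ qubits has at least $j-1$ gates, so
$$m\ge N(1-1/M),\qquad\chi\ge N+m.\tag{3}$$
A small group is *erased* when all its qubits undergo $\mathcal B$ in the same wait. At that moment it can be handed to Bob by classical communication.

**Lemma 7.** There is a time $t_M$, depending only on $M$ and $a$, by which the expected number of qubits in unerased small groups is at most $n/(10M)$. A memory with entanglement fidelity at least $0.9$ after that time has $n>M$.

*Proof.* Choose $t_M$ with $(1-a^M)^{t_M}\le1/(10M)$. If $n\le M$, all groups are erased with probability at least $0.9$. The entanglement fidelity is then at most $0.1+2^{-k}\le0.6$. ∎

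**Theorem 2.** If the qubit channel $\mathcal N$ has an entanglement-breaking part, then
$$\mathfrak Q(\mathcal N)\le\tfrac12\,\mathcal Q(\mathcal N).$$

*Proof.* Take a memory with fidelity $1-\epsilon$ at a time $t>t_M$, with $\epsilon$ small. Alice simulates the first $t_M$ cycles, handing each small group to Bob when it is erased. In the next wait, she sends the large groups through $\mathcal N^{\otimes N}$. She sends the remaining $n'$ qubits of small groups without noise.

Given the classical transcript, the two parties were in a product state before this transmission. The coherent information from the reference to Bob is therefore at most $I^c(\mathcal N^{\otimes N})+2n'$. Here we use convexity, and the fact that adding a qubit raises coherent information by at most two.

Average over transcripts. Data processing and the quantum Fano inequality give
$$k(1-3\epsilon)-1\le N\mathcal Q(\mathcal N)+n/(5M).$$
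By (3) and $\chi\ge n>M$,
$$(1-3\epsilon)\frac k\chi\le\frac{\mathcal Q(\mathcal N)}{2-1/M}+\frac2M.$$
Let $\epsilon\to0$ and $M\to\infty$. ∎

### B. A Tighter Bound at Low Noise

At low noise, Theorem 2 gives a gap below $\frac12$ of order $p\log(1/p)$. The second logarithm comes from the narrow connections in a circuit with few gates.

Follow a qubit through the refresh circuit. An *inner wire* joins two of its consecutive gates. Its *wait wire* joins its last gate to its first gate in the next cycle. The large groups have $2m-N$ inner wires and $N$ wait wires.

**Lemma 8.** Let $L\ge100$, $M\ge L$, and $0<m\le N(1+1/L)$. The gates of the large groups can be partitioned into *pieces*, at least $N/(16L)$ of which are *good* in the following sense. At most $40$ wires join a good piece to other pieces. At least $\lceil L/2\rceil$ qubits have all their gates in it.

*Proof.* The gates and inner wires form a multigraph of degree at most four. Each of its components has at least $L$ vertices.

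Root a spanning tree of each component at a leaf. Repeatedly remove a minimal rooted subtree with at least $L$ vertices, and merge the last remainder into an adjacent subtree. This gives $P$ pieces with between $L$ and $4L$ gates each. Every piece has a spanning tree, and $P\ge m/(4L)$.

The number of inner wires outside these spanning trees is
$$(2m-N)-(m-P)=m-N+P\le5P.$$
Call these wires *special*, together with the wait wires of the qubits they belong to. There are at most $10P$ special wires, and they include every wire between different pieces. At least $P/2\ge N/(16L)$ pieces meet at most $40$ of them.

Consider such a piece, with $j\ge L$ gates. Of the $2j$ wires that start at its gates, $j-1$ are in its spanning tree and at most $40$ are special. At least $j-39\ge\lceil L/2\rceil$ wires remain. They are wait wires of distinct qubits whose gates all lie in the piece. ∎

**Theorem 3.** There is an absolute constant $c_2>0$ such that, for all sufficiently small $p>0$ and all $q\ge0$,
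$$\mathfrak Q(p,q)\le\mathfrak Q(\mathcal Z_p)\le\tfrac12-c_2\,p\log^2(1/p).$$

*Proof.* The first inequality holds because $\mathcal Z_p$ is local stochastic. For the second, put
$$L=\lceil p^{-1/2}\rceil,\qquad L'=\lceil L/2\rceil,\qquad\nu=\lfloor(\log L')/80\rfloor.$$
Take $M$ large in terms of $p$. Consider a memory with entanglement fidelity $F\ge0.9$ at a time $t>\max(t_M,\nu)$.

*The cost of a handover.* Let $\mathcal B$ be complete dephasing, so that $\mathcal Z_p=(1-2p)\,\mathrm{id}+2p\,\mathcal B$. In the completely positive order,
$$\mathrm{id}\le2\mathcal B,\qquad\frac1{L'}\sum_{i=1}^{L'}Z_i(\cdot)Z_i\le\frac{2^{L'}}{L'}\,\mathcal B^{\otimes L'}.\tag{4}$$
Both inequalities hold because $\mathcal B^{\otimes j}$ is the uniform mixture of all $2^j$ phase-flip patterns.

Entanglement fidelity is linear and monotone in each completely positive map of the circuit. By (4), we may hand over a qubit in either direction at the cost of a factor $2$, that is, one bit. We may hand over $L'$ qubits with exactly one uniformly placed phase flip at a cost of $L'-\log L'$ bits. A simulation of total cost $x$ bits has entanglement fidelity at most $2^{x-k}$.

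Erased small groups cost nothing, and we hand over the other small groups in the first wait. By Lemma 7, small groups cost at most $n/M$ bits with probability at least $0.9$.

*Many gates.* Suppose that $N=0$ or $m>N(1+1/L)$. Hand over the large groups in the first wait, at a cost of $N$ bits. Then $F\le0.1+2^{N+n/M-k}$, so $k\le N+n/M+1$. It follows that
$$\frac k\chi\le\frac1{2+1/L}+\frac2M.\tag{5}$$

*Few gates.* Otherwise apply Lemma 8. In each good piece, select $L'$ qubits whose gates all lie in it. *Mark* the piece if, in one of the first $\nu$ waits, exactly one selected qubit has a phase flip.

Good pieces are marked independently. Each is marked with probability at least $L'p\nu/2$, since $L'p\nu\to0$. The expected number of marks is thus at least $Np\nu/64$. Since $N>M$ and $M$ is large, Chebyshev's inequality gives at least $Np\nu/128$ marks with probability at least $0.9$.

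The *switching time* of a marked piece is the first cycle that marks it. Every other piece has switching time $1$. Condition on all the noise except the position of the flip that marks each piece. These positions are independent and uniform.

Alice performs the gates of a piece in the cycles before its switching time, and Bob performs them from then on. We count the handovers.

- An inner wire whose ends have equal switching times never changes hands.
- A wait wire whose ends have equal switching times changes hands exactly once, in that cycle.
- Every other wire joins a marked piece to another piece. It changes hands at most once per cycle, and only in the first $\nu$ cycles.

There are thus at most $N$ handovers, plus $40\nu$ for each marked piece. The selected qubits of a marked piece change hands in the wait that marks it, so (4) saves $\log L'$ bits on them. Each mark therefore lowers the cost by at least
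$$\log L'-40\nu\ge\tfrac12\log L'.$$

With probability at least $0.8$, the total cost is at most
$$x=N\Big(1-\frac{p\nu\log L'}{256}\Big)+\frac nM.$$
Hence $F\le0.2+2^{x-k}$, which gives $k\le x+1$. By (3),
$$\frac k\chi\le\frac{1-p\nu\log L'/256}{2-1/M}+\frac2M.\tag{6}$$

Let $M\to\infty$ in (5) and (6). Since $\nu\log L'=\Theta(\log^2(1/p))$ and $1/L\gg p\log^2(1/p)$, both give the stated bound. ∎

**Corollary 1.** As $p\to0$, uniformly for $0\le q\le p$,
$$\mathfrak Q(p,q)=\tfrac12-\Theta\big(p\log^2(1/p)\big).$$
The same formula holds for independent depolarizing noise with error probability $3p/2$.

*Proof.* The first statement combines Theorems 1 and 3. The depolarizing channel is local stochastic with parameter $p$, so Theorem 1 applies to it. It is also the composition of dephasing channels about the three axes, each with flip probability $(1-\sqrt{1-2p})/2\in[p/2,p]$. Two of these can be regarded as free one-qubit operations, and Theorem 3 applies to the third. ∎

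## VII. Comparison between Upper and Lower Bounds

For an expander with degrees $d_A<d_B$, the rate in [5, Theorem 1] is the reciprocal of
$$\frac{3(d_A^2+d_B^2)+2d_Ad_B(3+d_A+d_B)}{(d_B-d_A)^2}>3+2d_A.$$
This overhead does not improve as the noise decreases. The overhead in Theorem 1 tends to $2$, which Theorem 2 shows to be optimal.

With noiseless two-outcome measurements, the entropy dissipation bound of [5] is $\mathcal Q/(2-\mathcal Q)$. It is derived for unitarily covariant channels under two hypercontractivity conditions. In our fixed-wiring model, the bound $\mathcal Q/2$ needs neither condition and is smaller whenever $\mathcal Q>0$. In the asymptotic example of [5], it lowers the upper bound from $1-4.17\times10^{-17}$ to at most $\frac12$.

The capacity is discontinuous at zero noise. Noiseless qubits need no gates and have capacity $1$, while any positive amount of dephasing reduces it to at most $\frac12$.

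## VIII. Conclusion

We have found the low-noise limit of the quantum storage capacity with fixed wiring, and the exact order of the first correction. Two components per logical qubit are asymptotically necessary and sufficient, even when every quantum operation is noisy.

The results have several limitations. We have not evaluated $c_1$ or $p_0$, so Theorem 1 gives no numerical rate at a specified noise level. Its decoder is not efficient, and its classical record grows with the storage time. For memoryless memories, we have determined only the limit. The tree edges use a single two-qubit Clifford gate that is not a CNOT, and we do not claim the same constant for CNOTs of fixed direction. Finally, the converses rely on fixed wiring and on components that act on at most two qubits.

Natural next problems are to find the constant in front of $p\log^2(1/p)$, and to attain the same order with an efficient decoder and a short record.

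## Appendix A: Proof of Lemma 3

**Trees.** Each tree edge carries one switchable gate $U$, equal to a CNOT followed by the reversed CNOT. This gate has order three, and reversing its orientation inverts it.

On a path of three qubits we may therefore take
$$U_{12}:e_1\mapsto e_2\mapsto e_1+e_2,\qquad U_{23}:e_2\mapsto e_3\mapsto e_2+e_3,$$
each fixing the remaining basis vector. The group they generate is transitive on the seven nonzero vectors. The product $U_{12}U_{23}$ cycles $e_1,e_2,e_3,e_1+e_2+e_3$, so it has order four. The order of the group is thus divisible by $84$. It must be all of $GL_3(\mathbb F_2)$, which is simple of order $168$.

Any CNOT on an edge is therefore a bounded product of $U$ gates on that edge and an adjacent one. Since trees have degree at most four, a layer of CNOTs splits into $O(1)$ groups that act on disjoint triples.

A fault affects at most three qubits at the end of its group. The remaining CNOTs of the layer spread it to at most six. This proves property 1.

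**Protected qubits.** Each protected qubit is a surface code *patch* of distance $4A+1$, with fixed logical operators $\bar X$ and $\bar Z$. A *scan* measures its checks one after another, using freshly reset ancillas. The ideal operations are implemented as follows.

- A CNOT between patches is transversal.
- A CNOT from a root to a patch consists of CNOTs from the root to the support of $\bar X$.
- A CNOT from a patch to a root consists of CNOTs from the support of $\bar Z$ to the root.
- A measure-and-reset in the $Z$ basis begins with $A+1$ scans that also measure $\bar Z$ with an ancilla. The last value of $\bar Z$ is the outcome. All qubits of the patch are then reset, and a CSS circuit prepares $|\bar0\rangle$. Another $A+1$ scans that also measure $\bar Z$ follow. The $X$-basis operation is dual.

Every step ends with $A+1$ ordinary scans of all patches simultaneously. Run at one layer per cycle, this has the stated cost.

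The heavy locations are those that involve a patch or its ancillas, and those of a root while it is being coupled to a patch. All other locations are light.

A patch detector compares the outcome of a check, or of a repeated logical measurement, with its predicted value. The prediction is normally the preceding outcome. After a transversal CNOT it is the appropriate sum of preceding outcomes, and after a preparation it is $0$. The first logical value in a measure-and-reset has no prediction.

Up to stabilizers, an $X$ error on a patch is determined by its syndrome and its overlap with $\bar Z$. Fault-free operations act on the overlaps exactly as the ideal operations act on errors. They act separately on the syndromes, exactly as the predictions do. This proves property 2.

**Few heavy faults.** Suppose $h\le A$ heavy faults flip no patch detector. Then all $Z$-check outcomes of the patches are $0$.

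In each step, choose a closing scan during which there is no fault anywhere. The chosen scans divide time into intervals, each containing one layer of ideal operations. The true syndromes vanish at every chosen scan. By linearity, the faults of each interval on their own leave an error of zero syndrome at its end.

A fault in an ordinary scan, a measurement of $\bar Z$, a transversal CNOT, or a patch-to-root CNOT puts $X$ errors on at most four qubits of any patch. The total from such faults is at most $4A$, which is less than the distance. An error of this kind with zero syndrome is a stabilizer. This settles all patches that idle or undergo one of those two kinds of CNOT. Three cases remain.

1. *A root-to-patch CNOT.* The error may be $\bar X$ times a stabilizer. This is equivalent to an $X$ on the root just before the step and another just after it.
2. *A measure-and-reset in the $X$ basis.* The earlier error is discarded. A new error of zero syndrome acts trivially on $|\bar+\rangle$.
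3. *A measure-and-reset in the $Z$ basis.* One of the first $A+1$ scans is fault-free. There the new error has zero syndrome and weight at most $4A$, so it does not change $\bar Z$. All the repeated values agree, so the outcome is unaffected. One of the scans after the preparation is also fault-free, and it certifies the state $|\bar0\rangle$. Later faults in the interval add weight at most $4A$, and so again leave a stabilizer.

Only errors on roots remain. Each interval contributes at most two for a given root, one before the step and one after it. It contributes any only if it contains a heavy fault on that root or on the patch coupled to it. There are therefore at most $2h$ tree errors, which proves property 3. ∎
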